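# Continuous sum of squares decompositions with the least number of squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many squares are needed in a weighted sum of squares decomposition that depends continuously on the polynomial, in the interior of the cone of such sums. For every basic closed semi-algebraic set with non-empty interior and all degree bounds, the least number of squares attached to a given weight is $\dim \mathrm P^m-\dim \mathrm P^{m-e}$. Here $m$ bounds the degree of the polynomials being squared, and $e\in\{0,1,2\}$ is read off from identities of low degree. For forms of degree $2m$ this is the dimension of the spherical harmonics of degree $m$. In particular positive ternary quartics, which are sums of three squares by Hilbert's theorem, need exactly five continuous squares. The lower bound comes from the Borsuk–Ulam theorem. It is attained by minimizing a strictly convex function, a low rank version of the dual function of Després and Herda. In degree $n$ on a triangle this gives $2n+1$ squares instead of $(n+1)(n+2)/2$, and on a segment it gives a Lukács decomposition.

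## 1. Introduction

This work starts from a method of Després and Herda [9], which computes a sum of squares (SOS) decomposition from the values of a polynomial at interpolation points. A fixed family $\mathbf V$ of $i_*$ vectors is projected onto the set of Cholesky factors of the polynomial, by minimizing a convex dual function $G_{\mathbf V}$. The analysis in [9] takes for $\mathbf V$ a full orthonormal basis, which makes $G_{\mathbf V}$ a barrier for its domain. The price is a large number of squares: on a segment one gets $n+1$ squares in degree $n$, where the Lukács theorem needs two. Other values of $i_*$ are left there for further study.

We ask how small $i_*$ can be. The method returns squares that vary continuously with the data, which matters when a polynomial is updated at each step of a numerical scheme. This property alone turns out to fix the answer. We therefore look for the least number of squares that any continuous method can achieve, and we show that a suitable $G_{\mathbf V}$ achieves it.

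Without continuity, the least number of squares is the Pythagoras number. For forms of degree $2m$ in $d+1$ variables it is $O(m^{d/2})$ for fixed $d$ [5], and exact values are rare. It is $3$ for ternary quartics [11]. For ternary forms it is $m+1$ or $m+2$ [17], and a recent preprint [19] shows that it is $m+1$ for $m\ge2$.

Continuous Pythagoras numbers were introduced by Delzell [8], who computed them for real quadratic forms. He had shown earlier [7] that quartic forms have no continuous decomposition on the closed cone, because of the boundary point $(X^2+Y^2)^2$ of the ternary cone. So one has to work in the interior. There, continuous decompositions of full rank are given by Nesterov's logarithmic barrier [15] and by [9]. In one variable two squares suffice, by the outer spectral factor or by the Karlin–Shapley representation [12]. To our knowledge, the continuous number was known exactly only for quadratic forms and in one variable.

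Let $\mathrm P^m$ be the space of real polynomials of degree at most $m$ in $\mathbf X=(X_1,\dots,X_d)$, with $\mathrm P^m=\{0\}$ for $m<0$. Set $h_m=\dim\mathrm P^m-\dim\mathrm P^{m-1}$, so that $h_m=\binom{m+d-1}{d-1}$ for $m\ge0$. Fix non-zero polynomials $g_1,\dots,g_{j_*}$, called weights, such that
$$\mathbb K=\{\mathbf x\in\mathbb R^d\mid g_j(\mathbf x)\ge0 \text{ for } 1\le j\le j_*\}$$
has non-empty interior. There is then an open ball $\Omega$ on which all the weights are positive. Fix also integers $n_j\ge0$. The usual choice is $n_j=\lfloor (n-\deg g_j)/2\rfloor$, but any choice is allowed. We consider decompositions
$$p=\sum_{j=1}^{j_*}g_j\sum_{i=1}^{k_j}q_{ij}^2,\qquad q_{ij}\in \mathrm P^{n_j}.\tag{1.1}$$
The polynomials of this form, with arbitrary $k_j$, make up a convex cone $\mathcal C$. Let $E$ be its linear span and $\mathcal C^\circ$ its interior in $E$.

**Problem 1.1.** Call $(k_1,\dots,k_{j_*})$ *admissible* if there are continuous maps $p\mapsto q_{ij}[p]\in\mathrm P^{n_j}$ such that (1.1) holds for all $p\in\mathcal C^\circ$. Find the smallest admissible numbers $k_j$.

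The answer is expressed through the following notion.

**Definition 1.2.** A *relation of level $e\ge0$* for $g_j$ is an identity
$$g_jf^2=\sum_{l=1}^{j_*}g_l\sum_i t_{il}^2,\qquad 0\ne f\in\mathrm P^e,\quad t_{il}\in \mathrm P^{\,n_l-n_j+e}.\tag{1.2}$$
It is *proper* if some $t_{ij}$ is not a scalar multiple of $f$. It is *trivial* if it is not proper and $t_{il}=0$ for all $l\ne j$. We write $e_j$ for the lowest level of a non-trivial relation for $g_j$.

The identity $(1+X_1^2)^2=(1-X_1^2)^2+(2X_1)^2$ gives a proper relation of level $2$, so $e_j\le2$. The number $e_j$ depends on the degrees only through the differences $n_l-n_j$. Define
$$\kappa_j=\dim\mathrm P^{n_j}-\dim\mathrm P^{n_j-e_j}=\begin{cases}0&\text{if }e_j=0,\\ h_{n_j}&\text{if }e_j=1,\\ h_{n_j}+h_{n_j-1}&\text{if }e_j=2.\end{cases}$$
To minimize all the $k_j$ at once we use a mild condition.

> **(H)** With at most one exception, every weight $g_j$ with $n_j\ge e_j$ has a proper relation of level $e_j$.

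It holds in particular for Putinar's ansatz, made of the weight $1$ and the constraints, when no constraint is superfluous (Lemma 4.1).

We now recall the function of [9]. Let $r_*=\dim E$, take points $\mathbf x_1,\dots,\mathbf x_{r_*}$ unisolvent for $E$, and put $y_r=p(\mathbf x_r)$. Let $b_j(\mathbf X)$ be a column vector listing a basis of $\mathrm P^{n_j}$. Define
$$B(\mathbf X)=\operatorname{diag}\big(g_jb_jb_j^t\big)_{1\le j\le j_*},\qquad B_r=B(\mathbf x_r),\qquad M(\lambda)=I+\sum_{r=1}^{r_*}\lambda_rB_r,$$
and $\mathcal D=\{\lambda\in\mathbb R^{r_*}\mid M(\lambda)\succ0\}$. For a matrix $\mathbf V$ with $i_*$ columns and as many rows as $B$, set
$$G_{\mathbf V}(\lambda)=\operatorname{tr}\big(\mathbf V^tM(\lambda)^{-1}\mathbf V\big)+\langle\lambda,\mathbf y\rangle,\qquad\lambda\in\mathcal D.\tag{1.3}$$
The $j$th block of the $i$th column of $\mathbf U(\lambda)=M(\lambda)^{-1}\mathbf V$ is the coordinate vector of a polynomial $q_{ij}[\lambda]\in\mathrm P^{n_j}$. Through (1.1) these define $p[\lambda]=\operatorname{tr}\big(\mathbf U(\lambda)^tB(\mathbf X)\mathbf U(\lambda)\big)\in\mathcal C$.

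**Theorem 1.3 (Number of squares).**

1. *If $(k_1,\dots,k_{j_*})$ is admissible, then $k_j\ge\kappa_j$ for every $j$.*
2. *For each $j$ there is an admissible list with $k_j=\kappa_j$. Under (H), the list $(\kappa_1,\dots,\kappa_{j_*})$ is admissible. In both cases the maps $q_{ij}[p]$ can be chosen real analytic and semi-algebraic.*

**Theorem 1.4 (Number of vectors).**

1. *Assume (H) and let $i_*=\max_j\kappa_j$. There are explicit bases $b_j$ and a matrix $\mathbf V$, independent of $p$ and with $\kappa_j$ non-zero columns in its $j$th block, with the following properties. The function $G_{\mathbf V}$ tends to $+\infty$ at $\partial\mathcal D$, its Hessian is positive definite, and it is coercive for every $p\in\mathcal C^\circ$. The map $\lambda\mapsto p[\lambda]$ is an analytic diffeomorphism from $\mathcal D$ onto $\mathcal C^\circ$.*
2. *If $i_*<\max_j\kappa_j$, then for all bases and every $\mathbf V$ there is $p\in\mathcal C^\circ$ such that $G_{\mathbf V}$ has no critical point in $\mathcal D$.*

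**Corollary 1.5 (Standard domains).** *Let $m,n\ge1$. In the following cases (H) holds, and the smallest admissible list is the one indicated.*

1. *Forms. For forms of degree $2m$ in $d+1$ variables, the number of squares is $h_m+h_{m-1}$, the dimension of the space of harmonic forms of degree $m$. It is $2m+1$ for ternary forms, and $5$ for positive definite ternary quartics.*
2. *Ball and cube, in degree $2m$. One needs $h_m$ squares for the weight $1$, and $h_{m-1}$ squares for the weight $1-|\mathbf X|^2$, respectively for each weight $1-X_a^2$.*
3. *Simplex, in degree $n$. Let $\mu_0,\dots,\mu_d$ be the barycentric coordinates. Take the weights $\mu_S=\prod_{a\in S}\mu_a$ for which $n_S=(n-|S|)/2$ is a non-negative integer. One needs $h_{n_S}$ squares for $\mu_S$, and $h_n+h_{n-1}$ squares in total.*

For $d=1$ and $d=2$ the weights of Item 3 are those of [9]. For example, in degree $8$ on the triangle $i_*$ drops from $45$ to $5$ and the number of squares drops from $45$ to $17$. Neither can be lowered further.

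Section 2 proves the lower bound, in a form that also covers approximate decompositions. Section 3 constructs $\mathbf V$ and studies $G_{\mathbf V}$. Section 4 treats the standard domains, and Section 5 lists some open points. Appendix A shows that the obstruction concerns Cholesky factors and not Gram matrices.

## 2. The lower bound (Proof of Theorem 1.3 Item 1)

We equip $E$ with the norm $\|u\|=(\sum_ru(\mathbf x_r)^2)^{1/2}$, and $\mathrm P^{n_j}$ with the inner product
$$(u,v)_j=\int_\Omega g_j\,u\,v\,d\mathbf x .$$
Except in Section 3.4, the basis $b_j$ is orthonormal for this product. A polynomial of $\mathrm P^{n_j}$ is identified with its coordinate vector.

The idea is to find a space of dimension $\kappa_j$ whose elements $q$ can be recovered, up to sign, from any decomposition of $g_jq^2$. Since $q$ and $-q$ give the same data, a continuous decomposition then produces an odd map without zeros.

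### 2.1. Squares with only one decomposition

The first lemma is classical.

**Lemma 2.1.** *Let $\pi$ be an irreducible polynomial that takes both signs in $\Omega$. Then $\pi$ divides every polynomial $u$ that vanishes on $\{\pi=0\}\cap\Omega$.*

*Proof.* After a rotation, $\pi(\mathbf a,\tau_1)<0<\pi(\mathbf a,\tau_2)$ at two points of $\Omega$, with $\mathbf a\in\mathbb R^{d-1}$. For every $\mathbf x'$ close to $\mathbf a$, the polynomial $\pi$ has a zero $(\mathbf x',\tau)$ in the convex set $\Omega$, and $u$ vanishes there. If $\pi$ does not divide $u$, Gauss's lemma gives polynomials $\alpha,\beta$ such that $\alpha\pi+\beta u$ is a non-zero polynomial in $X_1,\dots,X_{d-1}$. This polynomial vanishes near $\mathbf a$, a contradiction. ∎

Fix $j$ with $e_j\ge1$, since there is nothing to prove if $e_j=0$. Let $H$ be the orthogonal complement of $\mathrm P^{n_j-e_j}$ in $\mathrm P^{n_j}$, and let $\mathbb S$ be its unit sphere. Then $\dim H=\kappa_j$.

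The next proof begins like the usual one for the zeros of orthogonal polynomials [18], or like the Brelot–Choquet lemma on divisors of harmonic polynomials [3].

**Lemma 2.2.** *Let $q\in\mathbb S$ and suppose that $g_jq^2=\sum_lg_l\sum_iu_{il}^2$ with $u_{il}\in\mathrm P^{n_l}$. Then $u_{il}=0$ for $l\ne j$, and $u_{ij}=c_iq$ with $\sum_ic_i^2=1$.*

*Proof.* Consider the irreducible factors of $q$, up to scalars, that take both signs in $\Omega$ and have odd multiplicity. Let $s$ be their product, each taken once. The non-zero polynomial $qs$ has constant sign on $\Omega$, so $(q,s)_j\ne0$. Hence $s\notin\mathrm P^{n_j-e_j}$, that is
$$\deg s\ge n_j-e_j+1 .$$
All the weights are positive on $\Omega$, so each $u_{il}$ vanishes at the zeros of $q$ in $\Omega$. By Lemma 2.1 it is divisible by $s$. Put $f=q/s$ and $t_{il}=u_{il}/s$. Then $f\in\mathrm P^{e_j-1}$ and $t_{il}\in\mathrm P^{\,n_l-n_j+e_j-1}$, and they satisfy (1.2). This relation has level $e_j-1$, so it is trivial. Multiplying back by $s$ gives the claim. ∎

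**Lemma 2.3.** *There is $\delta>0$ with the following property. If $q\in\mathbb S$ and a finite family $u_{il}\in\mathrm P^{n_l}$ satisfies $(u_{ij},q)_j=0$ for all $i$, then*
$$\Big\|g_jq^2-\sum_lg_l\sum_iu_{il}^2\Big\|\ge2\delta .$$

*Proof.* Suppose that this norm tends to zero along a sequence of such $q$ and $(u_{il})$. The Gram matrices $Q_l=\sum_iu_{il}u_{il}^t\succeq0$ satisfy
$$Q_jq=0,\qquad\sum_l\operatorname{tr}Q_l=\int_\Omega\sum_lg_l\sum_iu_{il}^2\,d\mathbf x,$$
so they remain bounded. Passing to the limit along a subsequence, we get $q\in\mathbb S$ and $Q_l\succeq0$ with $Q_jq=0$ and $g_jq^2=\sum_lg_l\,b_l^tQ_lb_l$. Factor the matrices $Q_l$ and apply Lemma 2.2. It gives $Q_j=qq^t$, which contradicts $Q_jq=0$. ∎

### 2.2. The antipodal argument

The Borsuk–Ulam theorem states that a continuous odd map from the unit sphere of $\mathbb R^\kappa$ to $\mathbb R^k$ has a zero if $k<\kappa$. Its use against continuous parametrizations is familiar in approximation theory [10].

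Choose $p_0\in\mathcal C^\circ$ with $\|p_0\|\le\delta$. Put $p_q=g_jq^2+p_0$ and $T=\{p_q\mid q\in\mathbb S\}$. Since $\mathcal C+\mathcal C^\circ\subset\mathcal C^\circ$, the set $T$ is a compact subset of $\mathcal C^\circ$.

**Proposition 2.4.** *Let $q_{il}[\cdot]:T\to\mathrm P^{n_l}$, $1\le i\le k_l$, be continuous maps, with $k_j<\kappa_j$ and the other $k_l$ arbitrary. Then there is $p\in T$ such that*
$$\Big\|p-\sum_lg_l\sum_{i=1}^{k_l}q_{il}[p]^2\Big\|\ge\delta .$$

*Proof.* Since $p_{-q}=p_q$, the continuous map
$$\mathbb S\ni q\longmapsto\big((q_{ij}[p_q],q)_j\big)_{1\le i\le k_j}\in\mathbb R^{k_j}$$
is odd. It therefore vanishes at some $q$. By Lemma 2.3, the sum $\sum_lg_l\sum_iq_{il}[p_q]^2$ is at distance at least $2\delta$ from $g_jq^2$. It is thus at distance at least $\delta$ from $p_q$. ∎

This proves Item 1 of Theorem 1.3.

**Remark 2.5.** Consider an iterative method on the factors, as in [4], with $k_j<\kappa_j$. Suppose that each iterate is continuous in $p$ and that the norm of the residual never increases. The sets of $p\in T$ where the successive residuals are at least $\delta$ are compact, non-empty and nested. So there is one $p\in\mathcal C^\circ$ for which the residual stays at least $\delta$ forever.

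## 3. The low rank dual function (Proof of Theorem 1.3 Item 2 and Theorem 1.4)

For arbitrary bases and $\mathbf V$, differentiation of (1.3) gives, as in [9],
$$\frac{\partial G_{\mathbf V}}{\partial\lambda_r}=y_r-p[\lambda](\mathbf x_r),\qquad\langle\nabla^2G_{\mathbf V}\,\xi,\xi\rangle=2\operatorname{tr}\big((A\mathbf U)^tM^{-1}A\mathbf U\big),\quad A=\sum_r\xi_rB_r.\tag{3.1}$$
So $G_{\mathbf V}$ is convex, and $\lambda$ is a critical point exactly when $p[\lambda]=p$.

The matrices $B_r$ are linearly independent. Indeed, the entries of $B(\mathbf X)$ span $E$. So $\sum_r\xi_rB_r=0$ means that $\sum_r\xi_ru(\mathbf x_r)=0$ for all $u\in E$, and unisolvence gives $\xi=0$.

Define a linear form on $E$ by
$$L_\lambda(u)=\int_\Omega u\,d\mathbf x+\sum_r\lambda_ru(\mathbf x_r).$$
With the orthonormal bases of Section 2, the $j$th diagonal block of $M(\lambda)$ satisfies
$$\langle M_j(\lambda)u,v\rangle=L_\lambda(g_juv),\qquad u,v\in\mathrm P^{n_j}.\tag{3.2}$$
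In other words, the identity matrix is absorbed into a localizing matrix. This restricts the kernels that can appear on $\partial\mathcal D$, and a few vectors are enough to detect all of them.

### 3.1. Choice of $\mathbf V$

We treat both assertions of Theorem 1.3 Item 2 together. For the first one, let $J$ consist of the given index. For the second one, assume (H) and let $J=\{1,\dots,j_*\}$.

For each $j\in J$ with $n_j\ge e_j$, choose a non-trivial relation of level $e_j$, with left-hand side $g_jf_j^2$. In both cases this can be done so that at most one of the chosen relations is not proper. For these indices set
$$W_j=f_j\,\mathrm P^{n_j-e_j}\subset\mathrm P^{n_j},$$
and for all other indices set $W_j=\{0\}$. Then $W_j$ has codimension $\kappa_j$ for every $j\in J$.

**Definition 3.1.** Let $i_*=\max_j\operatorname{codim}W_j$. The columns of the $j$th block of $\mathbf V$ are a basis of $W_j^\perp$, completed by zero columns.

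Since $M(\lambda)$ is block diagonal, at most $\operatorname{codim}W_j$ of the polynomials $q_{ij}[\lambda]$ are non-zero, and their indices $i$ do not depend on $\lambda$.

The next lemma is the main step. It uses the propagation of kernels of moment matrices, known as recursiveness [6]. In one variable, a kernel argument of this kind appears in McCullough's extremal characterization of the outer factor [14, Proposition 5.1].

**Lemma 3.2.** *Let $L$ be a linear form on $E$ that is non-negative on $\mathcal C$, and let $N_j=\{q\in\mathrm P^{n_j}\mid L(g_jq^2)=0\}$. If $N_j\subset W_j$ for all $j$, then $N_j=\{0\}$ for all $j$.*

*Proof.* Each $N_j$ is the kernel of a positive semidefinite quadratic form, hence a linear space. Only the indices with $W_j\ne\{0\}$ need attention. For such an index, let $q\in N_j$ and write $q=f_jw$ with $w\in\mathrm P^{n_j-e_j}$. Multiply the chosen relation by $w^2$ and apply $L$:
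$$0=\sum_{l,i}L\big(g_l(t_{il}w)^2\big).$$
Since $t_{il}w\in\mathrm P^{n_l}$, every term is non-negative. Therefore
$$t_{il}\,w\in N_l\quad\text{for all } i,l.\tag{3.3}$$

Suppose that the relation is proper, and choose $i$ such that the rational function $\phi=t_{ij}/f_j$ is not constant. By (3.3), multiplication by $\phi$ is an endomorphism of $N_j$. If $N_j\ne\{0\}$, its characteristic polynomial $\chi$ satisfies $\chi(\phi)=0$ by the Cayley–Hamilton theorem. Then $\phi$ takes finitely many values, which is impossible. So $N_j=\{0\}$.

At most one index $j$ is left. Its relation is neither proper nor trivial, so $t_{il}\ne0$ for some $i$ and some $l\ne j$. We already know that $N_l=\{0\}$, so (3.3) gives $w=0$. ∎

### 3.2. Boundary behavior, strict convexity and coercivity

**Lemma 3.3.** *If $\lambda\in\mathcal D$ tends to $\bar\lambda\in\partial\mathcal D$, then $\operatorname{tr}(\mathbf V^tM(\lambda)^{-1}\mathbf V)\to+\infty$.*

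*Proof.* The matrix $M(\bar\lambda)$ is positive semidefinite and singular. By (3.2), the form $L_{\bar\lambda}$ is non-negative on $\mathcal C$, and its spaces $N_j=\ker M_j(\bar\lambda)$ are not all zero. By Lemma 3.2 there are an index $j$ and a vector $z\in N_j\setminus W_j$. Extend $z$ by zero in the other blocks. By Definition 3.1, some column $v$ of $\mathbf V$ satisfies $\langle v,z\rangle\ne0$. The Cauchy–Schwarz inequality gives
$$\operatorname{tr}\big(\mathbf V^tM(\lambda)^{-1}\mathbf V\big)\ge\langle v,M(\lambda)^{-1}v\rangle\ge\frac{\langle v,z\rangle^2}{\langle z,M(\lambda)z\rangle},$$
and the denominator tends to zero. ∎

In [9], strict convexity follows from the invertibility of $\mathbf U(\lambda)$. That is lost here, but the boundary behavior replaces it.

**Lemma 3.4.** *The Hessian of $G_{\mathbf V}$ is positive definite on $\mathcal D$.*

*Proof.* Suppose that $\langle\nabla^2G_{\mathbf V}(\lambda)\xi,\xi\rangle=0$. By (3.1), $A\mathbf U(\lambda)=0$. Hence $M(\lambda+\tau\xi)\mathbf U(\lambda)=\mathbf V$ for all real $\tau$. On the open interval of those $\tau$ for which $\lambda+\tau\xi\in\mathcal D$, the quantity
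$$\operatorname{tr}\big(\mathbf V^tM(\lambda+\tau\xi)^{-1}\mathbf V\big)=\operatorname{tr}\big(\mathbf V^t\mathbf U(\lambda)\big)$$
is therefore constant. By Lemma 3.3 this interval has no finite endpoint. So $M(\lambda)+\tau A\succ0$ for all real $\tau$, which forces $A=0$. The independence of the $B_r$ gives $\xi=0$. ∎

**Lemma 3.5.** *If $p\in\mathcal C^\circ$, there are $\rho>0$ and $c\in\mathbb R$ such that $G_{\mathbf V}(\lambda)\ge\rho\|\lambda\|-c$ on $\mathcal D$.*

*Proof.* Choose $\rho$ such that $p-u\in\mathcal C$ for all $u\in E$ with $\|u\|\le\rho$. Let $c$ be the maximum of $\int_\Omega(p-u)\,d\mathbf x$ over these $u$. Given $\lambda\in\mathcal D$, pick such a $u$ with $\sum_r\lambda_ru(\mathbf x_r)=\rho\|\lambda\|$. By (3.2), $L_\lambda$ is non-negative on $\mathcal C$, so
$$0\le L_\lambda(p-u)\le c+\langle\lambda,\mathbf y\rangle-\rho\|\lambda\| .$$
The trace term in (1.3) is non-negative, and the claim follows. ∎

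### 3.3. The critical point (Theorem 1.3 Item 2, Theorem 1.4 Item 1)

Let $p\in\mathcal C^\circ$. By Lemmas 3.3 and 3.5, the sublevel sets of $G_{\mathbf V}$ are compact subsets of $\mathcal D$. By Lemma 3.4 there is then exactly one critical point $\lambda_p$. By (3.1), it is the only $\lambda\in\mathcal D$ with $p[\lambda]=p$.

In the coordinates given by the interpolation points, the Jacobian matrix of the rational map $\lambda\mapsto p[\lambda]$ is $-\nabla^2G_{\mathbf V}$, which is invertible. The image of this map is thus open in $E$. Since it lies in $\mathcal C$, it lies in $\mathcal C^\circ$. The map is therefore a bijection from $\mathcal D$ onto $\mathcal C^\circ$, and its inverse $p\mapsto\lambda_p$ is analytic and semi-algebraic.

The polynomials $q_{ij}[\lambda_p]$ give a decomposition with $\kappa_j$ squares for every $j\in J$. This proves Item 2 of Theorem 1.3 and Item 1 of Theorem 1.4. ∎

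**Remark 3.6.** On the compact convex set $\{G_{\mathbf V}\le G_{\mathbf V}(0)\}$ the Hessian is Lipschitz and uniformly positive definite. So Newton's method with backtracking, started at $\lambda=0$, converges to $\lambda_p$ for every $p\in\mathcal C^\circ$, with a final quadratic rate [2, Section 9.5.3].

**Remark 3.7.** By (3.2), $L_{\lambda}(g_j\,q_{ij}[\lambda]\,w)=0$ for all $w\in W_j$. On the ball, the cube and the simplex one can take $W_j=\mathrm P^{n_j-1}$ (Section 4). The polynomials being squared then form a basis of the orthogonal polynomials of exact degree $n_j$ for the form $u\mapsto L_{\lambda_p}(g_ju)$. For constant $p$, identities of this shape with the equilibrium measure are the generalized Pell equations of Lasserre and Xu [13].

### 3.4. Optimality of $i_*$ (Theorem 1.4 Item 2)

Here the bases and $\mathbf V$ are arbitrary. Suppose that $G_{\mathbf V}$ has a critical point $\lambda_p\in\mathcal D$ for every $p\in\mathcal C^\circ$, and put $\mathbf U_p=\mathbf U(\lambda_p)$. We show that $\mathbf U_p$ is continuous in $p$.

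The function $\gamma(p)=\min_{\mathcal D}G_{\mathbf V}=G_{\mathbf V}(\lambda_p)$ is an infimum of affine functions of $p$. It is concave and finite on the open convex set $\mathcal C^\circ$, hence continuous. For any matrix $\mathbf Z$ of the size of $\mathbf V$, completing the square gives, in the Frobenius norm,
$$\|\mathbf Z-\mathbf V\|^2+\sum_r(\lambda_p)_r\big(\operatorname{tr}(\mathbf Z^tB_r\mathbf Z)-y_r\big)=\big\|M(\lambda_p)^{1/2}(\mathbf Z-\mathbf U_p)\big\|^2+\|\mathbf V\|^2-\gamma(p).$$
The choice $\mathbf Z=\mathbf U_p$ yields $\|\mathbf U_p-\mathbf V\|^2=\|\mathbf V\|^2-\gamma(p)$. Now take $\mathbf Z=\mathbf U_{p'}$, where $p'\in\mathcal C^\circ$ has data $\mathbf y'$. We obtain
$$\big\|M(\lambda_p)^{1/2}(\mathbf U_{p'}-\mathbf U_p)\big\|^2=\gamma(p)-\gamma(p')+\langle\lambda_p,\mathbf y'-\mathbf y\rangle .$$
The right-hand side tends to zero as $p'\to p$. So $(i_*,\dots,i_*)$ is admissible, and Theorem 1.3 gives $i_*\ge\max_j\kappa_j$. ∎

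## 4. Standard domains (Proof of Corollary 1.5)

### 4.1. The condition (H)

**Lemma 4.1.** *Suppose that $g_j$ is negative at some point where all the other weights are positive. Then every non-trivial relation for $g_j$ is proper, and $e_j\ge1$. In particular (H) holds if all the weights but one have this property.*

*Proof.* A relation that is neither trivial nor proper can be written
$$c\,g_jf^2=\sum_{l\ne j}g_l\sum_it_{il}^2,\qquad c\in\mathbb R.$$
The right-hand side does not vanish identically on $\Omega$, so $c\ne0$. It is non-negative on the open set $\{g_l>0\text{ for all }l\ne j\}$. But $g_j$ takes both signs on this set, and so does the left-hand side. This is a contradiction. Finally, a relation of level $0$ is never proper, so $e_j\ge1$. ∎

**Remark 4.2.** Some condition is needed to reach all the $\kappa_j$ together. Take $d=1$, $g_1=X^2$, $g_2=(1-X)^2$ and $n_1=n_2=m\ge1$. The identity $g_1(1-X)^2=g_2X^2$ shows that $\kappa_1,\kappa_2\le1$. But $E=\mathrm P^{2m+2}$ has dimension $2m+3$, while one square per weight involves only $2m+2$ parameters.

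### 4.2. Forms

After dehomogenization there is a single weight $g_1=1$, with $n_1=m$. Condition (H) is then automatic. A relation of level at most $1$ homogenizes to an identity $f^2=\sum_it_i^2$ between linear forms. Each $t_i$ vanishes on the kernel of $f$, so it is a multiple of $f$. Hence $e_1=2$ and $\kappa_1=h_m+h_{m-1}$.

For ternary quartics, Hilbert's theorem [11] shows that $\mathcal C^\circ$ is the set of all positive definite forms, and $\kappa_1=3+2=5$.

### 4.3. Ball and cube

The weight $1$ has degree bound $m$. Every other weight has degree bound $m-1$ and is of the form $g=1-\sum_{a\in S}X_a^2$ with $S\ne\emptyset$. The identities
$$1=\sum_{a\in S}X_a^2+g,\qquad g=g\sum_{a\in S}X_a^2+1\cdot g^2$$
are proper relations of level $1$ for the weights $1$ and $g$, with $f=1$.

A relation of level $0$ for the weight $1$ is trivial, because the polynomials attached to the other weights lie in $\mathrm P^{-1}$. For the weights $g$, Lemma 4.1 applies. So all the $e_j$ equal $1$, and (H) holds.

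### 4.4. Simplex

We first check that $e_S\ge1$. In a relation of level $0$ for $\mu_S$, the polynomial $f$ is a constant and $\deg t_{iR}\le(|S|-|R|)/2$ for each weight $\mu_R$. Using $\sum_a\mu_a=1$, write each $t_{iR}$ as a form of exactly that degree in $\mu_0,\dots,\mu_d$. By homogeneity the relation then holds with the $\mu_a$ as independent variables, and
$$0\le\mu_Rt_{iR}^2/\mu_S\le f^2\qquad\text{on }(0,\infty)^{d+1}.$$
A Laurent polynomial bounded on this orthant is constant in each variable. So $\mu_Rt_{iR}^2$ is a scalar multiple of $\mu_S$. By unique factorization, $t_{iR}=0$ unless $R=S$, and the relation is trivial.

If $n_S=0$, then $n_S<e_S$ and $\kappa_S=1=h_0$. If $n_S\ge1$, expand $\mu_S=\mu_S(\sum_a\mu_a)^2$:
$$\mu_S=\mu_S\sum_a\mu_a^2+2\sum_{a<b}\mu_{S\triangle\{a,b\}}\,\big(\mu_{S\cap\{a,b\}}\big)^2 .$$
The set $R=S\triangle\{a,b\}$ has $|S|+2-2|S\cap\{a,b\}|\le n$ elements. So $\mu_R$ is one of the weights, and $n_R-n_S+1=|S\cap\{a,b\}|$. We have thus a proper relation of level $1$ with $f=1$. Hence (H) holds and $\kappa_S=h_{n_S}$.

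The total $\sum_Sh_{n_S}$ is the coefficient of $z^n$ in
$$\frac{(1+z)^{d+1}}{(1-z^2)^d}=\frac{1+z}{(1-z)^d},$$
which is $h_n+h_{n-1}$. This ends the proof of Corollary 1.5. ∎

**Remark 4.3.** For $d=1$ all the $h_m$ with $m\ge0$ equal $1$. So $i_*=1$, and $\mathbf V$ is the single vector that selects the orthonormal polynomial of top degree in each of the two blocks. By the Lukács theorem [18], $\mathcal C^\circ$ consists of all the polynomials of $\mathrm P^n$ that are positive on $[0,1]$. For each of them, the minimization of $G_{\mathbf V}$ returns a decomposition $a^2+X(1-X)b^2$ or $Xa^2+(1-X)b^2$, according to the parity of $n$.

## 5. Concluding remarks

The least number of continuous squares has a closed form in every degree and dimension, and one strictly convex function attains it. For forms it grows like $2m^{d-1}/(d-1)!$, whereas the Pythagoras number is $O(m^{d/2})$. Continuity thus costs an unbounded factor as soon as there are four variables. Three points remain open.

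- The constant $\delta$ of Proposition 2.4 comes from compactness. An estimate in terms of the degree would show at which accuracy the obstruction is felt in computations.
- We have not run numerical experiments. Reducing $i_*$ changes the Hessian of $G_{\mathbf V}$, and the effect on its conditioning should be measured.
- Lemma 2.2 relies on unique factorization and on the total degree. Sets with empty interior and tensor product degrees need other arguments.

## Appendix A. Continuous Gram matrices of low rank

One may wonder whether the lower bound is really a statement about the rank of a continuous Gram matrix. It is not: the usual pointwise rank bound [5, 16] can be met continuously. The proof is the genericity argument for nondegeneracy in semidefinite programming [1], applied to all right-hand sides at once.

**Proposition A.1.** *There are continuous maps $p\mapsto Q_j[p]\succeq0$ on $\mathcal C^\circ$ such that*
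$$p=\sum_jg_j\,b_j^tQ_j[p]\,b_j,\qquad\sum_j\binom{\operatorname{rank}Q_j[p]+1}{2}\le r_* .$$

*Proof.* Let $\mathcal S$ be the space of symmetric matrices with the block diagonal structure of $B$, and let $\mathcal AQ=(\operatorname{tr}(B_rQ))_r$. Prescribing the ranks of the blocks splits $\mathcal S$ into finitely many submanifolds $\mathcal R$. The normal space to $\mathcal R$ at $Y$ is $\mathcal N_Y=\{Z\in\mathcal S\mid YZ=0\}$.

By Sard's theorem, the maps $(Y,\lambda)\mapsto Y-\sum_r\lambda_rB_r$ from $\mathcal R\times\mathbb R^{r_*}$ to $\mathcal S$ have a common regular value $C\succ0$. At any matrix $Y=C+\sum_r\lambda_rB_r$, the $B_r$ and the tangent space to the submanifold through $Y$ therefore span $\mathcal S$. Equivalently, $\mathcal A$ is injective on $\mathcal N_Y$.

For $p\in\mathcal C^\circ$, minimize $\operatorname{tr}(CQ)$ over the matrices $Q\in\mathcal S$ with $Q\succeq0$ and $\mathcal AQ=\mathbf y$. A minimizer exists because $C\succ0$. There is a positive definite feasible point, because $p-\varepsilon\operatorname{tr}B(\mathbf X)\in\mathcal C$ for small $\varepsilon>0$. By strong duality there is $Y=C+\sum_r\lambda_rB_r\succeq0$ such that every minimizer lies in $\mathcal N_Y$. The minimizer $Q[p]$ is thus unique, and
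$$\sum_j\binom{\operatorname{rank}Q_j[p]+1}{2}\le\dim\mathcal N_Y\le r_* .$$
The optimal value is convex and finite on $\mathcal C^\circ$, hence continuous. As $p'\to p$, the matrices $Q[p']$ therefore stay bounded, and each of their limit points is a minimizer for $p$. So $Q[p']\to Q[p]$. ∎

For forms in four variables, this gives continuous Gram matrices of rank $O(m^{3/2})$. By Corollary 1.5, every continuous factorization $Q[p]=\mathbf U[p]\mathbf U[p]^t$ of these matrices has at least $(m+1)^2$ columns.
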